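\documentclass[11pt,letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremst}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\sca}[2]{\langle #1 | #2\rangle}
\newcommand{\nr}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Sharp stability of optimal transport maps under moment bounds]{Sharp Wasserstein stability of optimal transport maps under moment bounds on the target measure}
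\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be a probability density, bounded from above and below on a convex body of $\R^d$, and let $T_\mu$ be the Brenier map from $\rho$ to $\mu$. For all $d\geq2$, $p>2$ and $q\geq1$, we determine the critical Hölder exponent of $\mu\mapsto T_\mu\in\LL^2(\rho,\R^d)$ with respect to $\W_q$, for this class of sources and for targets with bounded $p$-th moment. For every $q>1$, it exceeds the best known exponent $\frac{p-2}{4p-2}$ and it depends on the dimension. The case $q=2$ gives the sharp comparison between the linearized optimal transport metric and $\W_2$. We also show that Brenier potentials are $\frac12$-Hölder on all bounded subsets of the $2$-Wasserstein space.
\end{abstract}

\maketitle

\section{Introduction}

For probability measures $\mu,\nu$ on $\R^d$ and $1\leq q<\infty$, we write
$$M_q(\mu)=\int\nr{y}^q\dd\mu(y),\qquad \W_q(\mu,\nu)^q=\min_\pi\int\nr{y-y'}^q\dd\pi(y,y'),$$
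where $\pi$ ranges over the couplings of $\mu$ and $\nu$. Let $\Prob_2(\R^d)$ be the set of measures with $M_2<+\infty$. If $\rho,\mu\in\Prob_2(\R^d)$ and $\rho$ has a density, Brenier's theorem \cite{Brenier} says that the only optimal coupling for $\W_2(\rho,\mu)$ is carried by the graph of the gradient of a convex function, and that this is the only such gradient sending $\rho$ to $\mu$.

\begin{definition}[Source, maps and potentials]\label{def}
Throughout, $d\geq2$, the set $\X\subset\R^d$ is compact and convex, and $\rho$ is a probability density on $\X$ with $0<m_\rho\leq\rho\leq M_\rho<+\infty$. For $\mu\in\Prob_2(\R^d)$, the optimal map from $\rho$ to $\mu$ is the \emph{Brenier map} $T_\mu=\nabla\phi_\mu$. The \emph{Brenier potential} $\phi_\mu$ is taken convex and lower semi-continuous on $\X$, with $\int\phi_\mu\dd\rho=0$.
\end{definition}

\subsection*{Linearized optimal transport}
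The mapping $\mu\mapsto T_\mu$ represents measures by vectors of a Hilbert space. Following \cite{LOT}, the distance
$$\W_{2,\rho}(\mu,\nu)=\nr{T_\mu-T_\nu}_{\LL^2(\rho)}\geq\W_2(\mu,\nu)$$
is used in data analysis as a substitute for $\W_2$. On the real line the two distances agree. In higher dimension, the quality of the substitution is measured by the largest $\theta$ such that $\W_{2,\rho}\leq C\W_2^\theta$ on the family of measures under study. This article computes that exponent for families defined by a moment bound.

\subsection*{Existing results}
Berman \cite{Berman} obtained Hölder estimates for arbitrary targets in a compact set. Delalande and Mérigot \cite{DM} improved them and allowed unbounded targets.

\begin{theoremst}[Delalande, Mérigot]
Let $p>d$, $p\geq4$ and $M_p(\mu),M_p(\nu)\leq M$. Then, with $C$ depending on $d,p,\X,\rho,M$,
$$\nr{T_\mu-T_\nu}_{\LL^2(\rho)}\leq C\W_1(\mu,\nu)^{\frac{p}{6p+16d}},\qquad \nr{\phi_\mu-\phi_\nu}_{\LL^2(\rho)}\leq C\W_1(\mu,\nu)^{\frac12}.$$
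For targets in a fixed compact set, the first exponent can be replaced by $\frac16$.
\end{theoremst}

Mérigot \cite{Mer} raised $\frac16$ to $\frac14$, which is optimal for $\W_1$; see also \cite{Let,Ford}. For moment classes, the best available estimate is the following one \cite[Theorem 1.4]{LM}.

\begin{theoremst}[Letrouit, Mérigot]
Let $p>2$ and $M_p(\mu),M_p(\nu)\leq M$. Then
$$\nr{T_\mu-T_\nu}_{\LL^2(\rho)}\leq C\W_1(\mu,\nu)^{\frac{p-2}{4p-2}},$$
and this power of $\W_1$ is optimal.
\end{theoremst}

Ruan \cite{Ruan} obtained the same exponent for more general sources. The estimates stated with $\W_2$ in \cite[Theorem 1.7]{LM} and by Wang and Wang \cite[Theorem 2]{WW} also lead to $\frac{p-2}{4p-2}$. Moreover, this power of $\W_2$ is optimal for a source with unbounded and disconnected support \cite[Proposition 4]{WW}.

More is known when the density has a special structure. For bounded targets, the sharp power of $\W_2$ is $\frac13$ if $\rho$ is uniform \cite{OAI} or log-concave \cite{WW2}; see \cite{Ruan2,LMa} for related work on potentials. The exponent $\frac13$ in these results does not cover the general densities of Definition~\ref{def}.

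\subsection*{Contributions}
We keep the assumptions of \cite{DM} on the source, and find the critical exponent for every distance $\W_q$. Set $\frac1{q'}=1-\frac1q$ and
\begin{equation}\label{eq:theta}
\gamma_k=1+\frac1p-\frac1k,\qquad \omega=\frac1{q'\gamma_{d-1}},\qquad \theta=\frac{p-2}{4p-2-2\min(\omega,1)}.
\end{equation}

\begin{theoremst}[Theorems \ref{th:pot}, \ref{th:maps} and \ref{th:sharp}]
Let $2<p<\infty$ and $1\leq q<\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\omega\neq1$ and $M_p(\mu),M_p(\nu)\leq M$, then
$$\nr{T_\mu-T_\nu}_{\LL^2(\rho)}\leq C_{d,p,q,\X,m_\rho,M_\rho,M}\,\W_q(\mu,\nu)^{\theta}.$$
If $\omega=1$, this holds with any exponent in $(0,\theta)$.
\item For every $\theta'>\theta$, the estimate with exponent $\theta'$ fails for some density on $[0,1]^d$ that is bounded from above and below by positive constants.
\item For all $\mu,\nu\in\Prob_2(\R^d)$,
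$$\nr{\phi_\mu-\phi_\nu}_{\LL^2(\rho)}\leq C_{d,\X,m_\rho,M_\rho}\,(M_2(\mu)+M_2(\nu))^{1/4}\,\W_2(\mu,\nu)^{1/2}.$$
\end{enumerate}
\end{theoremst}

\begin{remark}[Comparison with known exponents]
For $q=1$ we have $\omega=0$ and we recover the result of \cite{LM}. For every $q>1$, $\theta$ is strictly larger than $\frac{p-2}{4p-2}$. For $q=2$, the borderline value $\omega=1$ never occurs, and the sharp comparison between $\W_{2,\rho}$ and $\W_2$ has exponent
$$\theta=\frac{p-2}{4p-4}\quad(d=2),\qquad \theta=\frac{p-2}{4p-2-\frac{p(d-1)}{p(d-2)+d-1}}\quad(d\geq3).$$
In the plane with $p=4$, the exponents of \cite{DM}, of \cite{LM,Ruan,WW} and of this article are $\frac1{14}$, $\frac17$ and $\frac16$ respectively.
\end{remark}

\begin{remark}[Meaning of optimality]
Statement (ii) concerns the whole class of sources in Definition~\ref{def}. The density that we construct depends on $\theta'$, and a particular source may enjoy a better exponent. When $\omega=1$, we do not decide whether $\theta$ itself is admissible.
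\end{remark}

The proofs in \cite{DM,LM} test $\mu-\nu$ against the difference of the dual potentials. We test it against truncations of this difference, following the method of De Giorgi and Stampacchia for elliptic equations with measurable coefficients \cite{DG,Sta}. The resulting energies control the sets where the potentials are far apart (\S\ref{sec:trunc}), which yields the stability of potentials (\S\ref{sec:pot}). For the maps (\S\ref{sec:maps}), we also use that the difference of the dual potentials can be both large and steep only if these sets contain a definite part of a long segment. This is why $d-1$ appears in \eqref{eq:theta}. The examples are built in \S\ref{sec:sharp}, and a one-dimensional inequality is postponed to \S\ref{sec:1d}.

\section{Truncated strong convexity estimates}\label{sec:trunc}

In \S\S\ref{sec:trunc}--\ref{sec:maps}, we consider measures $\mu_0,\mu_1$ with $M_p(\mu_k)\leq M$, where $p=2$ is allowed until \S\ref{sec:maps}. The constants $C$ and those hidden by $\lesssim$ depend only on $d,p,q,\X,m_\rho,M_\rho,M$. We write $|A|$ for the Lebesgue measure of $A$, and $R=\diam(\X)$. We fix a closed ball $B=B(x_*,r)$ such that $B(x_*,2r)\subset\X$.

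Let $\phi_0,\phi_1$ be the Brenier potentials of $\mu_0,\mu_1$, with a constant added to $\phi_0$ so that $0$ is a median of $\phi_0-\phi_1$ for the Lebesgue measure on $B$. The maps $T_k=\nabla\phi_k$ are both defined on a Borel set $\Omega\subset\inte\X$ of full measure. The dual potentials are $\psi_k(y)=\max_{x\in\X}\sca xy-\phi_k(x)$, and $\partial\psi_k(y)\subset\X$ is the set of maximizers. Put
$$u=\phi_0-\phi_1,\qquad v=\psi_1-\psi_0,\qquad V_k=v\circ T_k.$$
The function $v$ is $R$-Lipschitz. For $x\in\Omega$, the Fenchel--Young equality gives
\begin{equation}\label{eq:V}
\begin{aligned}
V_0(x)&=\sup_{z\in\X}\ \phi_0(x)+\sca{T_0(x)}{z-x}-\phi_1(z)\ \geq u(x),\\
V_1(x)&=\inf_{z\in\X}\ \phi_0(z)-\phi_1(x)-\sca{T_1(x)}{z-x}\ \leq u(x).
\end{aligned}
\end{equation}
For $a\geq0$, let $F_a(s)=(s-a)_+-(-s-a)_+$, and define the \emph{truncated energy}
$$J(a)=\int F_a(v)\dd(\mu_0-\mu_1)=\int_\X\big|[V_1(x),V_0(x)]\setminus[-a,a]\big|\dd\rho(x).$$
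The second expression shows that $J$ is non-negative and non-increasing, and that
\begin{equation}\label{eq:markov}
\rho(u\leq s,\ V_0>s+b)\leq J(a)/b\qquad(s\geq a,\ b>0).
\end{equation}
The first one gives $J(0)\leq R\,\W_1(\mu_0,\mu_1)$.

\begin{theorem}[Truncated estimates]\label{th:trunc}
Let $a\geq0$. For every $L>0$,
\begin{equation}\label{eq:maps}
\nr{T_0-T_1}_{\LL^2(\rho)}^2\lesssim aL+L^{3/2}J(a)^{1/2}+L^{2-p}.
\end{equation}
Let $b,c>0$ satisfy $J(a)-J(a+2b)\leq cb^2$, and let $E=\{x\in\inte\X:|u(x)|>a+2b\}$. Then
\begin{equation}\label{eq:vol}
|E|\lesssim c^{1/\gamma_d}.
\end{equation}
Finally, let $S\subset\X$ and $Z:S\to\X$ be Borel, and write $x_t=(1-t)x+tZ(x)$. Assume that, for some $\delta>0$ and $0<\tau\leq\frac12$,
\begin{enumerate}[label=(\alph*)]
\item $\nr{Z(x)-x}\geq\delta$ for all $x\in S$;
\item $|\{t\in[0,\frac12]:x_t\in E\}|\geq\tau$ for all $x\in S$;
\item $|\{x\in S:x_t\in A\}|\leq2^d|A|$ for all $t\in[0,\frac12]$ and all Borel sets $A$.
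\end{enumerate}
Then
\begin{equation}\label{eq:needle}
|S|\lesssim\tau^{-1}\Big(c\,(\tau\delta)^{-\frac1{d-1}}\Big)^{1/\gamma_{d-1}}.
\end{equation}
\end{theorem}

\begin{remark}[The case $a=0$]
The quantity $J(0)$ is the one appearing in the strong convexity estimate of \cite{DM}. For $a=0$, inequality \eqref{eq:maps} is the estimate of \cite{Mer}, in the form used in \cite{LM}. Our gain comes from the decay of $J(a)$ as $a$ grows.
\end{remark}

As in \cite[\S5]{DM}, we work line by line. The required one-dimensional inequality is proven in \S\ref{sec:1d}.

\begin{proposition}\label{prop:1d}
Let $f_0,f_1$ be convex and $L$-Lipschitz on a compact interval $I$, and let $F:\R\to\R$ be non-decreasing and $1$-Lipschitz. For almost every $t\in I$, set
\begin{align*}
\overline V(t)&=\max_{s\in I}\ f_0(t)+f_0'(t)(s-t)-f_1(s),\\
\underline V(t)&=\min_{s\in I}\ f_0(s)-f_1(t)-f_1'(t)(s-t).
\end{align*}
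Then $\big(\int_I|(F\circ(f_0-f_1))'|\big)^2\leq2L\int_I\big(F(\overline V)-F(\underline V)\big)$.
\end{proposition}

Let $I\subset\inte\X$ be a compact segment, almost all of whose points lie in $\Omega$, and on which $\phi_0,\phi_1$ are $L$-Lipschitz. By \eqref{eq:V}, the restrictions to $I$ satisfy $\overline V\leq V_0$ and $\underline V\geq V_1$. Hence
\begin{equation}\label{eq:line}
\Big(\int_I|(F\circ u)'|\Big)^2\leq2L\int_I\big(F(V_0)-F(V_1)\big).
\end{equation}
We let $\Omega_L=\{x\in\Omega:\max_k\nr{T_k(x)}\leq L\}$. The moment bound gives
\begin{equation}\label{eq:tail}
|\X\setminus\Omega_L|\lesssim L^{-p},\qquad\int_{\X\setminus\Omega_L}\nr{T_0-T_1}^2\dd\rho\leq8ML^{2-p}.
\end{equation}

\begin{proposition}[Projections of level sets]\label{prop:proj}
There are a constant $1\leq L_0\lesssim1$, a finite Borel cover $(\X_\alpha)$ of $\X$ and bases $(e_{\alpha,1},\dots,e_{\alpha,d})$ of $\R^d$ with the following property. If $E,c$ are as in Theorem~\ref{th:trunc} and $L\geq L_0$, then the projection along $e_{\alpha,i}$ of
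$$A_\alpha=E\cap\Omega_L\cap\X_\alpha$$
onto the span of the other basis vectors lies in a Borel set $\Pi_{\alpha,i}$ of $(d-1)$-dimensional measure $\lesssim Lc$. The cover and the bases depend only on $\X$ and $B$.
\end{proposition}

\begin{proof}
Let $x\in B$ and $0\neq g\in\partial\phi_k(x)$. By monotonicity, $\nr{T_k}\geq\nr g/3$ almost everywhere on the ball with center $x+\frac{rg}{2\nr g}$ and radius $\frac r4$. The moment bound therefore implies $\nr g\leq L_0$ for some $1\leq L_0\lesssim1$.

Let $F=F_a-F_{a+2b}$. Put $G=F(V_0)-F(V_1)$ on $\Omega$ and $G=+\infty$ on $\X\setminus\Omega$, so that $G\geq0$ and $\int_\X G\dd x\lesssim cb^2$. Call a line $\ell$ \emph{$L$-bad} if $\int_{\ell\cap\X}G\geq b^2/(2L)$. In each direction, the $L$-bad lines form a set of measure $\lesssim Lc$. By \eqref{eq:line}, a line is $L$-bad as soon as it contains a compact segment of $\inte\X$ on which both potentials are $L$-Lipschitz and $F\circ u$ oscillates by at least $b$.

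Consider first $E'=B\cap\{|u|>a+b\}$. If $x\in E'$, every line joining $x$ to a point $x'\in B$ with $u(x)u(x')\leq0$ is $L_0$-bad. These points $x'$ fill at least half of $B$. Polar coordinates around $x$ then show that a proportion $\gtrsim1$ of the lines through $x$ are $L_0$-bad. Integrating over $x\in E'$ and using Fubini's theorem, we get $|E'|\lesssim c$.

For each $x\in\X$, there is a basis such that the $d$ coordinate lines through $x$ meet the interior of $B(x_*,r/2)$. The same basis works in a neighborhood of $x$, and compactness provides the cover. Now let $x\in A_\alpha$. The line $x+\R e_{\alpha,i}$ meets $B$ along a chord of length at least $r$. The lines in this direction that meet $E'$ in a set of length at least $r$ have measure $\lesssim|E'|\lesssim c$. If our line is not one of them, it contains some $x'\in B$ with $|u(x')|\leq a+b$. Both potentials have slopes at most $L$ in absolute value at $x$ and at $x'$, so they are $L$-Lipschitz on $[x,x']$ by convexity. As $|F(u(x))|=2b$ and $|F(u(x'))|\leq b$, the line is $L$-bad.
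\end{proof}

We recall the Loomis--Whitney inequality \cite{LW}: if the $n$ coordinate projections of a Borel set $A\subset\R^n$, $n\geq2$, have $(n-1)$-dimensional measure at most $P$, then $|A|\leq P^{n/(n-1)}$.

\begin{proof}[Proof of Theorem~\ref{th:trunc}]
\emph{Proof of \eqref{eq:maps}.} Take a line on which $\X\setminus\Omega$ has zero length, and a segment $I$ of this line with endpoints in $\Omega_L$. Both potentials are $L$-Lipschitz on $I$, so $|u'|\leq2L$ and $u'$ has variation at most $4L$. Since $|u-F_a(u)|\leq a$, an integration by parts and \eqref{eq:line} give
\begin{align*}
\int_I|u'|^2&=\int_I(u-F_a(u))'u'+\int_I(F_a(u))'u'\\
&\leq8aL+(2L)^{3/2}\Big(\int_I\big(F_a(V_0)-F_a(V_1)\big)\Big)^{1/2}.
\end{align*}
Let $I$ increase so as to cover the trace of $\Omega_L$ on the line. Then integrate over the lines parallel to each coordinate axis, and use the Cauchy--Schwarz inequality and \eqref{eq:tail}.

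\emph{Proof of \eqref{eq:vol}.} Let $L=c^{-1/(p\gamma_d)}$. If $L<L_0$, then $c\gtrsim1$ and there is nothing to prove. Otherwise, Proposition~\ref{prop:proj} and the Loomis--Whitney inequality give $|E|\lesssim L^{-p}+(Lc)^{d/(d-1)}=2c^{1/\gamma_d}$.

\emph{Proof of \eqref{eq:needle}.} Let $\eps=\tau\delta/C_1$, where $C_1$ is a large constant, and put
$$m=\big(c\,\eps^{-\frac1{d-1}}\big)^{1/\gamma_{d-1}},\qquad L=m^{-1/p},\qquad h=(m/\eps)^{\frac1{d-1}}.$$
Then $Lc=m/h=\eps h^{d-2}$. We must show $\tau|S|\lesssim m$, and we may again assume $L\geq L_0$.

Fix $\alpha$ and $i$, and use the coordinates of the basis $(e_{\alpha,j})_j$. For $s\in\R$, cut each set $\Pi_{\alpha,j}$, $j\neq i$, by the hyperplane where the $i$-th coordinate equals $s$. Let $\pi(s)$ be the sum of the $(d-2)$-dimensional measures of these sections (the counting measure if $d=2$). We have $\int\pi\lesssim Lc$, so that
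$$H_{\alpha,i}=\{s:\pi(s)\geq h^{d-2}\}\quad\text{satisfies}\quad|H_{\alpha,i}|\lesssim\eps.$$
For $s\notin H_{\alpha,i}$, the corresponding section of $A_\alpha$ has $(d-1)$-dimensional measure at most $h\pi(s)$. Indeed, it is empty if $d=2$, and for $d\geq3$ the Loomis--Whitney inequality bounds its measure by $\pi(s)^{(d-1)/(d-2)}$. Thus the points of $A_\alpha$ whose $i$-th coordinate is not in $H_{\alpha,i}$ form a set of volume $\lesssim hLc=m$. Let $Y$ be the union of all these sets and of $\X\setminus\Omega_L$. Then $|Y|\lesssim m$.

Let $x\in S$. By (a), for each $\alpha$ there is an index $i$ such that the $i$-th coordinate of $Z(x)-x$ is $\gtrsim\delta$ in absolute value. Whenever $x_t\in A_\alpha\setminus Y$, the $i$-th coordinate of $x_t$ lies in $H_{\alpha,i}$. This happens for a set of times of measure $\lesssim\eps/\delta=\tau/C_1$, with an implicit constant independent of $C_1$. We fix $C_1$ so large that $x_t$ spends a time at most $\tau/2$ in $E\setminus Y$. By (b) and (c),
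\[\frac\tau2|S|\leq\int_0^{1/2}|\{x\in S:x_t\in Y\}|\dd t\leq2^{d-1}|Y|\lesssim m.\qedhere\]
\end{proof}

\section{Stability of potentials}\label{sec:pot}

The condition $p>d$ is used in \cite{DM} to make the potentials bounded. Inequality \eqref{eq:vol} allows us to work with unbounded ones.

\begin{theorem}[Stability of potentials]\label{th:pot}
There is a constant $C$, depending only on $d,\X,m_\rho,M_\rho$, such that for all $\mu_0,\mu_1\in\Prob_2(\R^d)$,
\begin{equation}\label{eq:pot2}
\nr{\phi_{\mu_0}-\phi_{\mu_1}}_{\LL^2(\rho)}^2\leq C(M_2(\mu_0)+M_2(\mu_1))^{1/2}\,\W_2(\mu_0,\mu_1).
\end{equation}
If the moments of order $d$ are finite, then also
\begin{equation}\label{eq:pot1}
\nr{\phi_{\mu_0}-\phi_{\mu_1}}_{\LL^2(\rho)}^2\leq C(M_d(\mu_0)+M_d(\mu_1))^{1/d}\,\W_1(\mu_0,\mu_1).
\end{equation}
\end{theorem}

We first explain how $\W_q$ bounds the truncated energies. Write $J=J^++J^-$, where $J^+(s)=\int(v-s)_+\dd(\mu_0-\mu_1)$. Exchanging the indices $0$ and $1$ changes the signs of $u$ and $v$, preserves $J$, and exchanges $J^+$ and $J^-$. It will therefore suffice to estimate $J^+$. By gluing, there is a random pair $(x,y')$ such that $x$ has law $\rho$ and $(T_0(x),y')$ is an optimal coupling for $\W_q(\mu_0,\mu_1)$. Then
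\begin{equation}\label{eq:coupling}
J^+(s)\leq\mathbb E\big[\one_{\{V_0(x)>s\}}\,|v(T_0(x))-v(y')|\big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:pot}]
Both inequalities are invariant under a common dilation of the targets, so we may assume that the sum of the moments is $1$ and that $\mu_0\neq\mu_1$. Their left-hand side is the variance of $u$, which is at most $\nr u_{\LL^2(\rho)}^2$.

For \eqref{eq:pot1}, take $p=d$, so that $\gamma_d=1$. Applying \eqref{eq:vol} with $a=b=3^j$ gives
$$\nr u_{\LL^2(\rho)}^2\lesssim\sum_{j\in\mathbb Z}9^j|\{|u|>3^{j+1}\}|\lesssim\sum_{j\in\mathbb Z}\big(J(3^j)-J(3^{j+1})\big)\leq R\,\W_1(\mu_0,\mu_1).$$

For \eqref{eq:pot2}, take $p=q=2$, so that $1/\gamma_d>2/3$. Let $W=\W_2(\mu_0,\mu_1)\leq2$, $a_j=4^j\sqrt W$ and $c_j=J(a_j)/a_j^2$. By \eqref{eq:vol},
\begin{equation}\label{eq:lev}
\rho(|u|>3a_j)\lesssim\min\big(1,c_j^{1/\gamma_d}\big)\leq c_j^{2/3}.
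\end{equation}
With \eqref{eq:markov}, this gives $\rho(V_0>4a_j)\lesssim c_j^{2/3}+a_jc_j$. By \eqref{eq:coupling}, $J^+(4a_j)\leq RW\rho(V_0>4a_j)^{1/2}$. Adding the same bound for $J^-$, we obtain
$$c_0\leq R,\qquad c_{j+1}\leq C\,16^{-j}\big(c_j^{1/3}+2^jc_j^{1/2}\big).$$
Choose $A\geq R$ with $64C(A^{1/3}+A^{1/2})\leq A$. By induction, $c_j\leq A\,64^{-j}$. Finally, \eqref{eq:lev} and $1/\gamma_d>2/3$ yield
\[\nr u_{\LL^2(\rho)}^2\lesssim W+W\sum_{j\geq0}16^j\,64^{-j/\gamma_d}\lesssim W.\qedhere\]
\end{proof}

\section{Stability of optimal transport maps}\label{sec:maps}

In this section, $p>2$ and $W=\W_q(\mu_0,\mu_1)$.

\begin{theorem}[Stability of the Brenier map]\label{th:maps}
Let $\omega,\theta$ be given by \eqref{eq:theta}. If $\omega\neq1$, then $\nr{T_0-T_1}_{\LL^2(\rho)}\lesssim W^\theta$. If $\omega=1$, the same holds for every exponent in $(0,\theta)$, with a constant that also depends on this exponent.
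\end{theorem}

Since $\nr{T_0-T_1}_{\LL^2(\rho)}\lesssim1$, we may assume $0<W\leq1$. The theorem will follow from \eqref{eq:maps} and from an iteration of the next inequality.

\begin{proposition}[Decay of the truncated energy]\label{prop:rec}
Assume $q>1$ and $\omega\neq1$. There are $N\geq0$ and $\tilde\omega>0$, depending only on $d,p,q$, such that for all $a\geq0$ and $b,\eps>0$,
$$J(a+4b)\leq C\Big(1+\frac ab\Big)^NW\Big(\frac{J(a)}{b^2}\Big)^{\tilde\omega}+\eps J(a)+C_\eps\frac{W^q}{b^{q-1}}.$$
Here $\tilde\omega=\omega$ if $\omega<1$, and $\tilde\omega>1$ if $\omega>1$.
\end{proposition}

Condition (c) of Theorem~\ref{th:trunc} will come from a version of the classical density bound along generalized geodesics \cite{McC,AGS}. We give a proof because $\mu_0$ may be singular.

\begin{lemma}\label{lem:compress}
Let $\chi:\R^d\to\R$ be convex, and differentiable at $T_0(x)$ for almost every $x\in\X$. For $0\leq t<1$, the image of the Lebesgue measure on $\X$ under $x\mapsto(1-t)x+t\nabla\chi(T_0(x))$ has density at most $(1-t)^{-d}$.
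\end{lemma}

\begin{proof}
Let $K_\eps$ be a standard mollifier, and put $\chi^\eps=\chi*K_\eps$ and $\psi^\eps=\psi_0*K_\eps+\eps\nr\cdot^2$. Then $\nabla\psi^\eps$ is a diffeomorphism of $\R^d$, whose inverse we call $T^\eps$. The map
$$x\mapsto(1-t)x+t\nabla\chi^\eps(T^\eps(x))=\nabla\big((1-t)\psi^\eps+t\chi^\eps\big)(T^\eps(x))$$
is also a diffeomorphism, and its Jacobian is at least $(1-t)^d$ because $\mathrm D^2\chi^\eps\geq0$. So it satisfies the required bound.

For $x\in\Omega$, the point $T_0(x)$ is the only minimizer of the convex function $\psi_0-\sca x\cdot$, while $T^\eps(x)$ minimizes $\psi^\eps-\sca x\cdot$. Locally uniform convergence implies $T^\eps(x)\to T_0(x)$. By \cite[Theorem 24.5]{Roc}, $\nabla\chi^\eps(T^\eps(x))\to\nabla\chi(T_0(x))$ for almost every $x$. The image measures thus converge weakly, and the bound passes to the limit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
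\emph{The local Lipschitz constant of $v$.} Let $\eta=b/(4\sqrt dR)$. By Fubini's theorem, almost every $w\in\R^d$ is such that $\psi_0,\psi_1$ are differentiable at $T_0(x)+w$ for almost every $x$. Choose one such $w$ within distance $\eta$ of each of the $2d$ points $\pm3\sqrt d\,\eta e_i$, where $(e_i)$ is the canonical basis. These vectors satisfy $R\nr w\leq b$, and for every unit vector $e$ one of them satisfies $\sca we\geq2\eta$. Outside a null set, which we discard, define
$$Z_{k,w}(x)=\nabla\psi_k(T_0(x)+w)\in\X,\qquad D(x)=\max_{k,w}\nr{Z_{k,w}(x)-x}\leq R.$$
Let $y=T_0(x)$, $\zeta\in B(y,\eta)$ and $z\in\partial\psi_k(\zeta)$. For a suitable $w$, the monotonicity of $\partial\psi_k$ gives
$$\eta\nr{z-x}\leq\sca{z-x}{y+w-\zeta}\leq\sca{Z_{k,w}(x)-x}{y+w-\zeta}\leq5\sqrt d\,\eta D(x).$$
Consequently,
\begin{equation}\label{eq:lip}
v\text{ is $10\sqrt d\,D(x)$-Lipschitz on }B(T_0(x),\eta).
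\end{equation}

\emph{Segments and level sets.} Put $s=a+2b$, $\tau=\frac b{8(s+b)}$ and $S=\{x\in\Omega:u(x)>s+b\}$. Fix $x\in S$ and $Z=Z_{k,w}(x)$, and let $x_t=(1-t)x+tZ$. We claim that
\begin{equation}\label{eq:time}
|\{t\in[0,\tfrac12]:|u(x_t)|>s\}|\geq\tau.
\end{equation}
Let $\ell\leq\phi_0$ be the affine function tangent to $\phi_0$ at $x$. The function $g(t)=(\ell-\phi_1)(x_t)$ is concave, with $g(t)\leq u(x_t)$ and $g(0)=u(x)>s+b$. Since $Z$ maximizes $\ell+\sca w\cdot-\phi_k$ on $\X$, we have
\begin{equation}\label{eq:Z}
(\ell-\phi_k)(Z)\geq(\ell-\phi_k)(x)-b.
\end{equation}
If $k=1$, this gives $g(1)>s$. Then $g>s$ on $[0,1]$, and \eqref{eq:time} follows.

If $k=0$, then \eqref{eq:Z} and convexity give $\phi_0-\ell\leq b$ on $[x,Z]$, so that $u(x_t)\leq g(t)+b$. The claim holds if $g>s$ on $[0,\tau]$. Otherwise $g(t_1)\leq s$ for some $0<t_1\leq\tau$. For $t\in[\frac14,\frac12]$, concavity then implies
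$$g(t)<s-b\Big(\frac t{t_1}-1\Big)\leq s+b-\frac b{4\tau}=-s-b.$$
Hence $u(x_t)<-s$ on $[\frac14,\frac12]$, which proves \eqref{eq:time}.

\emph{Integrability of $D$ on $S$.} Let $c>J(a)/b^2$. By \eqref{eq:time} and Lemma~\ref{lem:compress}, used with $\chi=\psi_k(\cdot+w)$, estimate \eqref{eq:needle} applies to each set $\{x\in S:\nr{Z_{k,w}(x)-x}\geq\delta\}$. Also, $|S|\lesssim c^{1/\gamma_d}$ by \eqref{eq:vol}. Taking a geometric mean of the two bounds, we get for $0<\sigma\leq1$
$$\rho(S\cap\{D\geq\delta\})\lesssim\tau^{-N}c^{\frac\sigma{\gamma_{d-1}}+\frac{1-\sigma}{\gamma_d}}\,\delta^{-\frac\sigma{(d-1)\gamma_{d-1}}},\qquad N=1+\frac1{(d-1)\gamma_{d-1}}.$$
This is integrable against $\delta^{q'-1}\dd\delta$ on $(0,R)$ when $\sigma\omega<d-1$. In that case, letting $c$ decrease to $J(a)/b^2$,
\begin{equation}\label{eq:D}
\nr{D\one_S}_{\LL^{q'}(\rho)}\lesssim\Big(1+\frac ab\Big)^N\Big(\frac{J(a)}{b^2}\Big)^{\tilde\omega},\qquad\tilde\omega=\sigma\omega+\frac{1-\sigma}{q'\gamma_d}.
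\end{equation}
If $\omega<1$, we take $\sigma=1$. If $\omega>1$, we take $\sigma<1/\omega$ so close to $1/\omega$ that $\tilde\omega>1$.

\emph{Conclusion.} We use \eqref{eq:coupling} at level $a+4b$, and split the expectation in three parts. The event $\nr{T_0(x)-y'}>\eta$ contributes at most $RW^q\eta^{1-q}$. By \eqref{eq:markov} and the inequalities of Hölder and Young, the event $x\notin S$ contributes at most
$$RW\big(J(a)/b\big)^{1/q'}\leq\tfrac\eps2J(a)+C_\eps W^qb^{1-q}.$$
By \eqref{eq:lip}, what remains is $\lesssim W\nr{D\one_S}_{\LL^{q'}(\rho)}$, which is bounded in \eqref{eq:D}. The same estimates hold for $J^-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:maps}]
The case $\omega=1$ follows from the case $\omega<1$ by decreasing $q$ slightly, since $\W_q$ is non-decreasing in $q$. Assume $\omega\neq1$, and define $L\geq1$, $h$ and $J_*$ by
$$W=L^{1-2p+\min(\omega,1)},\qquad h=L^{1-p},\qquad J_*=L^{1-2p}.$$
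It suffices to find $a\lesssim h$ with $J(a)\lesssim J_*$. Indeed, \eqref{eq:maps} then gives $\nr{T_0-T_1}_{\LL^2(\rho)}^2\lesssim L^{2-p}=W^{2\theta}$. If $q=1$, we can take $a=0$. Assume now $q>1$, and note that $\omega\leq p/q'$ because $\gamma_{d-1}\geq1/p$.

\emph{Case $\omega<1$.} We have
$$Wh^{-2\omega}=J_*^{1-\omega},\qquad W^qh^{1-q}=J_*L^{q(\omega-p/q')}\leq J_*.$$
Let $J_j=J(2^{-j}h)$. We apply Proposition~\ref{prop:rec} with $a=4b=2^{-j-1}h$, and then Young's inequality:
\begin{align*}
J_j&\leq C4^{j\omega}J_*^{1-\omega}J_{j+1}^\omega+\eps J_{j+1}+C_\eps2^{j(q-1)}J_*\\
&\leq2\eps J_{j+1}+C'_\eps2^{jN'}J_*,
\end{align*}
where $N'=\max(\frac{2\omega}{1-\omega},q-1)$. Choose $2\eps=2^{-N'-1}$ and iterate. Since $J_j\leq J(0)<+\infty$, we obtain $J(h)\lesssim J_*$.

\emph{Case $\omega>1$.} Here $W=h^2$ and $J_*=W/L$. As $p/q'>1$, we have $h^{q-1}=L^{-1-\kappa}$ with $\kappa=(p-1)(q-1)-1>0$. For a constant $K\geq1$ to be chosen, let $a_j=Kh(1-2^{-j})$ and $Y_j=J(a_j)/W$. Then $Y_0\leq R$, and Proposition~\ref{prop:rec} with $b=Kh2^{-j-3}$ gives
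$$Y_{j+1}\leq C2^{jN'}K^{-2\tilde\omega}Y_j^{\tilde\omega}+\eps Y_j+C_\eps2^{jN'}L^{-1-\kappa},$$
where now $N'=\max(N+2\tilde\omega,q-1)$, and $C,C_\eps$ do not depend on $K$. Choose $\Theta>1$ with $\Theta^{\min(\kappa,\tilde\omega-1)}\geq2^{N'}$. Then set $\eps=1/(3\Theta)$ and $A=\max(R,3\Theta C_\eps)$. Finally, choose $K$ such that $3\Theta CA^{\tilde\omega-1}\leq K^{2\tilde\omega}$.

If $Y_j\leq A\Theta^{-j}$ and $\Theta^j\leq L$, each of the three terms above is at most $\frac A3\Theta^{-j-1}$. By induction, $Y_j\leq A\Theta^{-j}$ up to and including the first index with $\Theta^j>L$. Therefore $J(Kh)\leq AW/L=AJ_*$.
\end{proof}

\section{Optimality of exponents}\label{sec:sharp}

Apart from \eqref{eq:theta}, the notation of this section is independent of the previous ones.

\begin{theorem}[Optimality]\label{th:sharp}
Let $d\geq2$, $2<p<\infty$, $1\leq q<\infty$ and $\theta'>\theta$. There is a probability density $\rho$ on $\X=[0,1]^d$, bounded from above and below by positive constants, such that
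$$\sup\frac{\nr{T_{\mu_0}-T_{\mu_1}}_{\LL^2(\rho)}}{\W_q(\mu_0,\mu_1)^{\theta'}}=+\infty,$$
the supremum being taken over finitely supported $\mu_0\neq\mu_1$ with $M_p(\mu_k)\leq1$.
\end{theorem}

We will prescribe piecewise affine convex functions $\phi_0,\phi_1$ and set $\mu_k=(\nabla\phi_k)_\#\rho$, so that $T_{\mu_k}=\nabla\phi_k$. The basic move is to tilt an interface between two cells, as in \cite{Let,LM}. We apply it with alternating signs to many thin strips. This shifts the potential on the far side of the strips at a very small cost in $\W_q$. A chain of cells, whose slopes do not move, carries the shift to a steep cell along a face of the cube. A bounded change of the density then gives each cell the same mass for both potentials.

\subsection*{Construction of the potentials}
The case $d=2$, $\omega<1$ is simpler and is treated at the end. In the other cases, let $L=Q^n$, where $Q$ is a large constant and the integer $n$ tends to infinity. Define $r,\ell,f_0$ and a linear function $z$ as follows:
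\begin{enumerate}[label=(\Roman*)]
\item if $d\geq3$ and $\omega<1$, let $r=d-2$, $\ell^{d-1}=L^{-1/\gamma_{d-1}}$, $f_0=L\ell^{d-1}$, $z=x_d$;
\item if $\omega\geq1$, fix a small $\sigma\in(0,1)$ and let $r=1$, $\ell=f_0=L^{-\sigma}$, $z=x_1/\ell$.
\end{enumerate}
Let $(t_j)$, $(w_j)$, $(f_j)$, $0\leq j\leq n$, be the geometric sequences determined by $f_0$ and
$$t_0=w_0=\ell,\qquad t_n=L^{-p},\qquad w_n=1,\qquad f_n=L^{1-p}.$$
The ratios $t_j/t_{j+1}$, $w_{j+1}/w_j$ and $f_j/f_{j+1}$ are positive powers of $Q$ that do not depend on $j$ or $n$. In case (I), this uses $1/\gamma_{d-1}<p$. We fix $Q$ so that all three are at least $100$. Put $m_j=t_jw_j^r$. Checking the values at $j=0$ and $j=n$, we see that
\begin{equation}\label{eq:geom}
m_j/f_j\text{ is non-increasing},\qquad m_j(f_j/t_j)^p\leq1.
\end{equation}
Write $s=x_2+\dots+x_{r+1}$ and
$$\xi_j=1-\frac{x_1}{t_j}-\frac s{w_j},\qquad K_j=\X\cap\{\xi_j>0\},\qquad O_j=\X\cap\Big\{\frac14\leq\frac{x_1}{t_j}\leq\frac34\Big\}.$$
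Dividing $x_1$ by $t_j$ and $x_2,\dots,x_{r+1}$ by $w_j$ divides volumes by $m_j$, and turns $K_j$ into the product of a unit simplex and a unit cube. Volumes below are computed in these variables.

Let $\kappa\in(0,\frac12)$ be a small parameter. Until further notice, implicit constants may depend on $d,p,Q,\sigma$, but not on $\kappa$, $n$ or the indices. Choose an even integer $N\in[f_0/f_n,3f_0/f_n]$, which tends to infinity with $n$, and set
$$\tau=\frac{f_1}{10f_0},\qquad\eps=\frac\tau{100N},\qquad\beta_j=\eps f_0(1-\kappa)^j,\qquad I_j=\frac{\beta_jm_j}{f_j}.$$
Then $\tau\leq10^{-3}$ is a constant, $\beta_j\leq10^{-5}f_j$, and $I_j\lesssim I_{j+1}\leq(1-\kappa)I_j$. For $k\in\{0,1\}$, $1\leq i\leq N$ and $1\leq j\leq n$, define the affine functions
$$\delta_i=\eps\big(1+(-1)^i(20z-10)\big),\quad H_{k,i}=\xi_0-\frac{i\tau}N-k\delta_i,\quad A_{k,j}=f_j\xi_j-k\beta_j,$$
and the convex functions
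$$P_k=\frac{f_0}N\sum_{i=1}^N(H_{k,i})_+,\qquad\phi_k=\max(P_k,A_{k,1},\dots,A_{k,n}).$$
Where $0\leq z\leq1$, and in particular on $K_0$, we have $|\delta_i|\leq11\eps<\tau/(4N)$, so that $H_{k,i}$ decreases with $i$. On $\X\setminus K_0$, all the $H_{k,i}$ are negative. To see this at points with $z>1$, which occur only in case (II), use $\xi_0\leq1-z$ and $|\delta_i|\leq11\eps+20\eps(z-1)$.

Ties between distinct affine functions occur on a null set, which we ignore. We label the cells of $\phi_k$ as follows. Set $\lambda_k(x)=N+j$ if $\phi_k(x)=A_{k,j}(x)$, and otherwise let $\lambda_k(x)$ be the number of indices $i$ with $H_{k,i}(x)>0$. On $\{\lambda_k=i\}$, the gradient of $\phi_k$ is a constant $y_{k,i}$. Since the signs in $\delta_i$ alternate,
\begin{equation}\label{eq:atoms}
\nr{y_{0,i}-y_{1,i}}\leq20\eps f_0\nr{\nabla z}/N\quad(1\leq i\leq N),
\end{equation}
and $y_{0,i}=y_{1,i}$ for all other $i$.

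\begin{proposition}[Balancing the cells]\label{prop:bal}
If $\kappa$ is small enough and $n$ is large enough, there is a function $0\leq g_n\lesssim\kappa^{-2}$, vanishing outside $\{L^{-p}/4\leq x_1\leq\ell\}$, such that $\lambda_0$ and $\lambda_1$ have the same distribution under $(1+g_n)\dd x$. Moreover,
$$|\{\lambda_0=N+n,\ \lambda_1=0\}|\gtrsim I_n.$$
\end{proposition}

\begin{proof}
\emph{Location of the cells.} If $\lambda_k=N+j$ at a point, with $j\geq1$, then this point lies in $K_j$ and satisfies $s\geq w_{j-1}/2$. Indeed, on $K_j\cap\{s<w_{j-1}/2\}$ we have $\xi_{j-1}>0.49$. There $A_{k,j-1}$, or $P_k$ if $j=1$, exceeds $f_{j-1}/4>f_j\geq A_{k,j}$. In particular, a point with label $N+j$ is outside $K_i$ for all $i\leq j-2$. Hence, if the two labels of a point differ and the larger one is $N+j$ with $j\geq2$, the smaller one is $0$ or $N+j-1$.

For $1\leq j\leq n$ and $1\leq i\leq N+n$, let
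\begin{gather*}
G_j=\{\lambda_0<\lambda_1=N+j\},\qquad D_j=\{\lambda_1<\lambda_0=N+j\},\\
R_i^+=\{\lambda_0=i-1,\ \lambda_1=i,\ x_1\geq t_n/4\},\\
R_i^-=\{\lambda_0=i,\ \lambda_1=i-1,\ x_1\geq t_n/4\}.
\end{gather*}
We will prove the estimates
\begin{gather}
|G_j|\lesssim(\kappa+1/N)I_j,\qquad|D_j|\lesssim I_j,\label{eq:up}\\
|D_j|\gtrsim I_j,\qquad|R^+_{N+j}|\gtrsim\kappa I_j,\qquad|R_i^\pm|\gtrsim I_0\quad(i\leq N).\label{eq:low}
\end{gather}

\emph{Upper bounds.} Let $j\geq2$. On $G_j$ we have $A_{0,j}>A_{1,j}>0$, so $\lambda_0\neq0$. Thus $\lambda_0=N+j-1$ on $G_j$, and
$$G_j\subset K_j\cap\{0<A_{0,j-1}-A_{0,j}<\kappa\beta_{j-1}\}.$$
As $|\partial_2(A_{0,j-1}-A_{0,j})|\geq f_j/w_j$, this set has volume $\lesssim\kappa I_j$. On $D_j$, the value $\lambda_1=N+j-1$ is excluded because $\beta_{j-1}>\beta_j$. So $\lambda_1=0$ and $0<f_j\xi_j<\beta_j$ there, which gives $|D_j|\lesssim I_j$.

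Now let $j=1$. At a point of $K_0$, the difference $(H_{0,i})_+-(H_{1,i})_+$ equals $\delta_i$ if $H_{0,i}\geq\tau/(4N)$, and vanishes if $H_{0,i}\leq-\tau/(4N)$. At most one other index exists, and it contributes at most $11\eps$ in absolute value. Summing over $i$, we find
$$-21\beta_0/N\leq P_0-P_1\leq(1+21/N)\beta_0.$$
Therefore $0\leq P_0-A_{0,1}\leq(\kappa+21/N)\beta_0$ on $G_1$, and $0\leq A_{0,1}-P_0\lesssim\beta_0$ on $D_1$. In the direction $e_2-e_1$, the function $P_0$ is constant, while $A_{0,1}$ has slope $\gtrsim f_0/\ell$. On $K_1$, the coordinates $x_1,\dots,x_{r+1}$ are $\lesssim\ell$. Fubini's theorem now gives \eqref{eq:up} for $j=1$.

\emph{Lower bounds.} The set $O_j$ is disjoint from $K_i$ for $i>j$. On $O_j\cap\{0<f_j\xi_j<\beta_j\}$ we have $s>w_j/5>w_{j-1}$, so this set meets no $K_i$ with $i\neq j$. Its labels are thus $\lambda_0=N+j$ and $\lambda_1=0$, and its volume is $\gtrsim I_j$. This proves the first bound in \eqref{eq:low} and the last claim of the proposition.

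For the second bound, put $A_{k,0}=\frac{f_0}N\sum_iH_{k,i}$. Since $N$ is even, $A_{k,0}=f_0(\xi_0-\bar\tau)-k\beta_0$ for some constant $\bar\tau\in[0,\tau]$. Consider
$$\Sigma_j=O_j\cap\{0<A_{0,j-1}-A_{0,j}<\kappa\beta_{j-1}\}.$$
On $O_j$, the function $(A_{0,j-1}-A_{0,j})/f_{j-1}$ has the form $c_1(x_1)-c_2s/w_{j-1}$, with $c_1(x_1)$ and $c_2$ in $[0.98,1]$. So $s/w_{j-1}\in[0.9,1.1]$ on $\Sigma_j$, and $|\Sigma_j|\gtrsim\kappa I_j$. It follows that $\xi_j>1/5$ on $\Sigma_j$, and that $\Sigma_j$ meets $K_i$ only for $i\in\{j-1,j\}$. If $j=1$, we also have $\xi_0>f_1/(5f_0)=2\tau$, so that $P_k=A_{k,0}$ there. Since $\beta_{j-1}-\beta_j=\kappa\beta_{j-1}$, we conclude that $\Sigma_j\subset R_{N+j}^+$.

For the third bound, note that $\delta_i\leq-\eps$ on one of the ranges $z\in[\frac14,\frac25]$ and $z\in[\frac35,\frac34]$, while $\delta_i\geq\eps$ on the other. The points of $O_0$ in the first range with $-\eps<H_{0,i}<0$ belong to $R_i^+$. Those in the second range with $0<H_{0,i}<\eps$ belong to $R_i^-$. Both sets have volume $\gtrsim\eps m_0=I_0$.

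\emph{Choice of $g_n$.} Let $U_{k,i}=\{\lambda_k\geq i\}$ and $\Delta_i=|U_{0,i}|-|U_{1,i}|$. We saw that $\lambda_0=N+j'-1$ on $G_{j'}$ for $j'\geq2$. Hence, for $j\geq1$,
$$U_{1,N+j}\setminus U_{0,N+j}=G_j,\qquad D_j\subset U_{0,N+j}\setminus U_{1,N+j}\subset\bigcup_{j'\geq j}D_{j'}.$$
For small $\kappa$ and large $N$, \eqref{eq:up} and \eqref{eq:low} give $0\leq\Delta_{N+j}\lesssim I_j/\kappa$. For $i\leq N$, we have $U_{k,i}=U_{k,N+1}\cup\{H_{k,i}>0\}$. The functions $H_{0,i}$ and $H_{1,i}$ have different signs on a set of volume $\lesssim\eps m_0$, so that $|\Delta_i|\lesssim I_0/\kappa$. Define, omitting the terms with zero numerator,
$$g_n=\sum_{i=1}^{N+n}\Big(\frac{(\Delta_i)_+}{|R_i^+|}\one_{R_i^+}+\frac{(-\Delta_i)_+}{|R_i^-|}\one_{R_i^-}\Big).$$
The sets $R_i^\pm$ are pairwise disjoint and lie in $\{t_n/4\leq x_1\leq\ell\}$. By \eqref{eq:low}, $0\leq g_n\lesssim\kappa^{-2}$. On $R_{i'}^\pm$, the function $\one_{U_{1,i}}-\one_{U_{0,i}}$ equals $\pm1$ if $i=i'$ and $0$ otherwise. Thus $U_{0,i}$ and $U_{1,i}$ have the same mass under $(1+g_n)\dd x$, for every $i$.
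\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
We begin with cases (I) and (II), and now let constants depend on $\kappa$ and $q$. Write $\ell(n),L(n)$ to show the dependence on $n$. Take a rapidly increasing sequence $(n_\nu)$, with in particular $\ell(n_{\nu+1})<L(n_\nu)^{-p}/4$. Let $\rho$ be the probability density proportional to $1+\sum_\nu g_{n_\nu}$. The functions $g_{n_\nu}$ have disjoint supports, so $\rho$ is bounded from above and below by constants that do not depend on the sequence.

Consider the potentials of index $n=n_\nu$. Write $\rho=\rho'+\rho''$, where $\rho''$ collects the terms $g_{n_{\nu'}}$ with $\nu'>\nu$. The terms with $\nu'<\nu$ are supported in $\{x_1>\ell\}$, where both labels vanish. So $\lambda_0$ and $\lambda_1$ have the same distribution under $\rho'$, and we couple the two images of $\rho'$ by matching equal labels. The mass of $\rho''$ is $\lesssim\ell(n_{\nu+1})$. The cost of coupling its two images can therefore be made as small as we wish when choosing $n_{\nu+1}$. The labels $1,\dots,N$ occur only in $K_0$, so \eqref{eq:atoms} gives
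$$\W_q(\mu_0,\mu_1)\lesssim m_0^{1/q}\,\nr{\nabla z}\,\frac{f_n^2}{f_0}\leq\begin{cases}L^{1-2p+\omega}&\text{in case (I)},\\ L^{2-2p+2\sigma}&\text{in case (II)}.\end{cases}$$
On $\{\lambda_0=N+n,\ \lambda_1=0\}$, the two gradients differ by at least $f_n/t_n=L$. Hence
$$\nr{T_{\mu_0}-T_{\mu_1}}_{\LL^2(\rho)}^2\gtrsim L^2I_n\gtrsim(1-\kappa)^nL^{2-p}.$$
Since $\theta'>\theta$, and provided $\sigma$ is small enough in case (II), the ratio in the theorem is $\gtrsim(1-\kappa)^{n/2}Q^{\eta n}$ for some $\eta>0$ independent of $\kappa$. The parameter $\kappa$ is chosen after $\sigma$ and $Q$. We take it so small that this lower bound grows exponentially in $n$.

By \eqref{eq:geom} and $t_j\leq w_j$, we have $M_p(\mu_k)\lesssim\sum_jm_j(f_j/t_j)^p\leq n+1$. A dilation of the targets by a factor of order $n^{-1/p}$ brings the moments below $1$. It changes the ratio only by a power of $n$, which proves the theorem in these cases.

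There remains the case $d=2$, $\omega=p/q'<1$. Here the two-point construction of \cite[\S2.2]{LM} suffices, in the following form. Let $\rho$ be uniform and, for $L\geq2$,
$$\phi_k(x)=L\Big(L^{-p}\big(1+k(x_2-\tfrac12)\big)-x_1\Big)_+.$$
The measure $\mu_k$ has mass $L^{-p}$ at $(-L,kL^{1-p})$ and the rest at the origin. So $M_p(\mu_k)\leq2^p$ and $\W_q(\mu_0,\mu_1)\leq L^{1-p-p/q}=L^{1-2p+\omega}$. Exactly one of the two gradients vanishes on a set of area $L^{-p}/4$, hence $\nr{T_{\mu_0}-T_{\mu_1}}_{\LL^2(\rho)}^2\geq L^{2-p}/4$. We dilate the targets by $\frac12$ and let $L\to+\infty$.
\end{proof}

\section{An inequality for truncated differences of convex functions}\label{sec:1d}

It remains to prove Proposition~\ref{prop:1d}. The idea is that, on the real line, the difference of the conjugates takes the values of $f_0-f_1$ in the same order.

\begin{proof}[Proof of Proposition~\ref{prop:1d}]
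Let $g_k(y)=\max_{t\in I}ty-f_k(t)$, $f=f_0-f_1$ and $g=g_1-g_0$. At the interior points of $I$ where $f_0$ and $f_1$ are differentiable,
$$\underline V=g\circ f_1'\leq f\leq g\circ f_0'=\overline V.$$
For each such point $t$, we can thus choose $y(t)\in[-L,L]$ between $f_0'(t)$ and $f_1'(t)$ with $g(y(t))=f(t)$.

We claim that $t\mapsto y(t)$ is non-decreasing. Suppose that $t<t'$ and $y(t')<y(t)$. There are indices $k,k'$ with $f_k'(t)\geq y(t)$ and $f_{k'}'(t')\leq y(t')$, and $k\neq k'$ by convexity. Exchanging the indices changes the signs of both $f$ and $g$, so we may assume $k=0$. Then $f'>0$ almost everywhere on $[t,t']$, and $f(t)<f(t')$. On the other hand, $g_0'\leq t<t'\leq g_1'$ almost everywhere on $(y(t'),y(t))$. This gives $f(t')=g(y(t'))<g(y(t))=f(t)$, a contradiction.

The variation of the continuous function $F\circ f$ can be computed with subdivisions taken in any dense set. The claim therefore implies
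\begin{equation}\label{eq:TV}
\int_I|(F\circ f)'|\leq\int_{-L}^L|(F\circ g)'|.
\end{equation}
For almost every $y$, we have $|\{t\in I:f_k'(t)>y\}|=\max I-g_k'(y)$. By Fubini's theorem,
\begin{align*}
\int_I\big(F(\overline V)-F(\underline V)\big)&=\int_I\int_{-L}^L(F\circ g)'(y)\big(\one_{\{y<f_0'(t)\}}-\one_{\{y<f_1'(t)\}}\big)\dd y\dd t\\
&=\int_{-L}^L(F\circ g)'\,g'\ \geq\ \int_{-L}^L|(F\circ g)'|^2.
\end{align*}
The last step uses that $F$ is non-decreasing and $1$-Lipschitz. We conclude with \eqref{eq:TV} and the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
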